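\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\begin{center}
{\Large \bf On smooth uniparametric stopping models closed under pgf
composition: a short proof that $\Pr(N=1)$ parametrizes them}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Consider a family of distributions on the positive integers whose
probabilities are continuously differentiable functions of a parameter
ranging over an interval, and whose probability generating functions (pgfs)
are closed under composition. A theorem of Valero and Ginebra says that,
unless the family is just the point mass at one, $\Pr(N=1)$ is positive,
identifies the distribution, and ranges over an interval with lower end
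point zero. A short proof is given, based on calculus and formal power
series. One differentiates the composition of two pgfs in its two parameters
and obtains a change of variable that makes all the pgfs linear, from which
the three conclusions follow together. The upper end point of the interval,
included in the original statement, can be missing, but it can always be
added. An appendix adapts the argument to connected, continuously
differentiable families with finitely many parameters.

\section{Introduction}

The largest of a random number $N$ of independent observations with cdf $F$
has cdf $h_N(F)$, where $h_N$ is the pgf of $N$. By letting $N$ range over a
stopping model, one turns any statistical model into a new one. Marshall and
Olkin (1997) does this for maxima and minima with geometric stopping, and
finds that a second use of the construction adds nothing to the first.

Valero and Ginebra (2024) traces this stability to the closure of the
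stopping model under pgf composition. Its main result, Theorem 1, states
that smooth uniparametric models with that property are parametrized by
$\Pr(N=1)$. The proof studies the first probability that is not identically
zero, through four lemmas. They describe the boundary of the set where that
probability is positive, rule out intervals where it is constant, rule out
its local maxima, and show by an induction over all the coefficients that it
is the probability of one.

Valero and Ginebra (2026) extends the result to finite-dimensional models in
two stages. It first describes the families of commuting pgfs, using the
Koenigs function and known theorems on commuting analytic functions, and it
then shows that a connected closed model with two non-commuting members has
to be infinite-dimensional.

The proof presented here needs no induction on coefficients, no study of
critical points and no theorem from iteration theory, and it does not
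establish commutativity beforehand. One writes down a series $K$ by an
explicit formula, and checks that the derivative of $K\circ h_N$ in the
parameter is a multiple of $K\circ h_N$. That leads to
$K\circ h_N=\Pr(N=1)K$, and the theorem can be read from this equation.

Several ingredients come from earlier work. The observation that a
composition has two free parameters while the model has room for only one is
behind Lemma 2 of Valero and Ginebra (2024), and our Lemma 1 is a
differential form of it. The equation for $K$ is Schr\"oder's, studied in
Koenigs (1884) and applied to stopping models in Valero and Ginebra (2026).
Differentiating a composition law is a classical device of Lie theory, and
recovering $K$ from an infinitesimal generator is standard for branching
processes and for iteration groups of formal series; see Goryainov (2002)
and Fripertinger and Reich (2008, 2021). In those settings one starts from
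functions known to commute. The point here is that the device works without
knowing that, without the identity in the family, and without knowing that
$\Pr(N=1)\neq0$.

Section 2 states the theorem and Section 3 proves it. Section 4 gives
consequences, examples and the version with several parameters. That version
is proved in the Appendix, on which nothing else depends.

\section{Parametrization of stopping models closed under pgf composition}

\subsection{Uniparametric models}

Let $\mathcal{N}=\{N_\delta:\delta\in\mathcal{D}\}$ be a stopping model,
that is, a family of distributions on the positive integers, and write
$$ p_i(\delta)=\Pr(N_\delta=i), \qquad
   h_\delta(t)=\sum_{i\ge1}p_i(\delta)t^i . $$
The point mass at one, whose pgf is $t$, is denoted by $N_I$.

\begin{definition}
The model $\mathcal{N}$ is ``uniparametric and closed under pgf
composition'' when:
\begin{enumerate}
\item for all $a,b\in\mathcal{D}$ there is a $d\in\mathcal{D}$ with
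$h_a\circ h_b=h_d$,
\item every $p_i$ is continuously differentiable on $\mathcal{D}$, and
\item $\mathcal{D}$ is an interval of $\mathbb{R}$ with non-empty interior.
\end{enumerate}
\end{definition}

These are the three hypotheses of Valero and Ginebra (2024). The proof given
there also takes the parameter $\delta$ to be identifiable. Here it is
enough to exclude the model in which $N_\delta=N_I$ for all $\delta$, where
$p_1$ takes the single value $1$.

\begin{theorem}
Let $\mathcal{N}\neq\{N_I\}$ be uniparametric and closed under pgf
composition. Then there is a formal power series $K(t)=t+K_2t^2+\cdots$ with
\begin{equation}\label{schroeder}
K\circ h_\delta=p_1(\delta)\,K \qquad\mbox{for all } \delta\in\mathcal{D},
\end{equation}
and:
\begin{enumerate}
\item $p_1(\delta)>0$ for all $\delta\in\mathcal{D}$,
\item $\theta=p_1(\delta)$ determines $h_\delta$, so that both $\theta$ and
$\eta=-\log\theta$ are identifiable parameters for $\mathcal{N}$, and
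\item with $\theta_0=\sup_\delta p_1(\delta)\le1$ and
$\eta_0=-\log\theta_0$, the ranges of $\theta$ and $\eta$ are $(0,\theta_0]$
and $[\eta_0,\infty)$ if the supremum is attained, and $(0,\theta_0)$ and
$(\eta_0,\infty)$ if it is not.
\end{enumerate}
\end{theorem}

\subsection{Does the parameter space contain its upper end point?}

The original statement lists only $(0,\theta_0]$, because the last step of
its proof takes the supremum of $p_1$ to be a maximum. The hypotheses do not
imply that, and so the alternative in the third conclusion cannot be
dropped.

\textbf{Example 2.1:} The geometric pgfs $h_p(t)=pt/(1-(1-p)t)$ satisfy
$h_p\circ h_q=h_{pq}$. Hence those with $p\in(0,1/2)$ form an identifiable
model that meets Definition 1, and the range of $\theta=p$ is $(0,1/2)$.

The next result shows that one missing distribution is the only possible
discrepancy with the original statement.

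\begin{proposition}
If the supremum in Theorem 1 is not attained, then adding one distribution
to $\mathcal{N}$ gives a model that is uniparametric and closed under pgf
composition, with parameter $\theta=\Pr(N=1)\in(0,\theta_0]$.
\end{proposition}

\section{Proof of Theorem 1 and Proposition 1}

\subsection{Pgfs as formal power series}

All series in this section are formal, with real coefficients, and so no
convergence has to be checked. For pgfs, formal and ordinary composition
agree. A prime denotes the derivative in $t$, and a dot the coefficientwise
derivative in the parameter, as in
$\dot h_\delta=\sum_i\dot p_i(\delta)t^i$.

Let $h\ne0$ have no constant term. Each coefficient of $f\circ h$ is a
polynomial in finitely many coefficients of $f$ and $h$, and so the chain
rule holds as it does for polynomials. If the first non-zero terms of $f$
and $h$ are $\alpha t^n$ and $qt^k$, that of $f\circ h$ is
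$\alpha q^nt^{nk}$. In particular,
\begin{equation}\label{cancel}
f\neq0 \quad\Longrightarrow\quad f\circ h\neq0 .
\end{equation}
Recall also that a series $K=t+\cdots$ has an inverse $K^{-1}=t+\cdots$
under composition.

\subsection{Two lemmas}

In both lemmas, $\mathcal{N}$ is as in Theorem 1.

\begin{lemma}
For all interior points $a,b$ of $\mathcal{D}$, the series
$\dot h_a\circ h_b$ and $(h_a'\circ h_b)\,\dot h_b$ are linearly dependent
over $\mathbb{R}$.
\end{lemma}
{\sl Proof:} They are the partial derivatives of $h_a\circ h_b$ in $a$ and
in $b$. If they were independent, there would be indices $i,j$ such that the
map sending $(a,b)$ to the coefficients of $t^i$ and $t^j$ in $h_a\circ h_b$
has a non-zero Jacobian at that point. By the inverse function theorem, its
image would contain a disc. But closure under composition places that image
inside the curve $\{(p_i(\delta),p_j(\delta)):\delta\in\mathcal{D}\}$, which
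has area zero because it is a countable union of arcs of finite length.
\hfill$\square$

\begin{lemma}
There are an interior point $a$ of $\mathcal{D}$, a number $c\ne0$ and a
series $K=t+\cdots$ such that $K'\,\dot h_a=c\,K\,h_a'$.
\end{lemma}
{\sl Proof:} Let $k$ be the smallest index with $p_k\not\equiv0$. If $p_k$
were a constant $q$, every pgf of the model would start with $qt^k$. Since
$h_\delta\circ h_\delta$ starts with $q^{k+1}t^{k^2}$, that would force
$k=1$ and $q=1$, and so $\mathcal{N}=\{N_I\}$. Hence $p_k^2$ is not
constant, and there is an interior point $a$ with $p_k(a)\dot p_k(a)\neq0$.

Now $\dot h_a$ starts with $\dot p_k(a)t^k$, and $h_a'$ with
$kp_k(a)t^{k-1}$. Taking $c=\dot p_k(a)/(kp_k(a))$, one has
$c\,h_a'/\dot h_a=1/t+r(t)$ for a power series $r$. The series
$$ K(t)=t\exp\Big(\int_0^t r(s)\,ds\Big) $$
satisfies $K'/K=1/t+r$, as required.
\hfill$\square$

\subsection{The series $K$ linearizes the whole model}

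{\sl Proof of Theorem 1:} Take $a$, $c$ and $K$ from Lemma 2, and let
$G_b=K\circ h_b$, which is non-zero by (\ref{cancel}). For interior $b$,
multiply the two series of Lemma 1 by $(K'\circ h_b)/(h_a'\circ h_b)$. They
become
$$ \frac{K'\dot h_a}{h_a'}\circ h_b=c\,G_b
   \qquad\mbox{and}\qquad (K'\circ h_b)\,\dot h_b=\dot G_b . $$
These two series are therefore linearly dependent, and since $cG_b\ne0$,
\begin{equation}\label{ode}
\dot G_b=\lambda(b)\,G_b
\end{equation}
for a real number $\lambda(b)$. The function $\lambda$ is continuous,
because near any point it equals $\dot\gamma/\gamma$ for a coefficient
$\gamma$ of $G_b$ that does not vanish there. Solving (\ref{ode})
coefficient by coefficient gives $G_b=\exp(\int_a^b\lambda)\,G_a$. Thus
$K\circ h_b$ is a multiple of $K\circ h_a$ for all interior $b$ and, by
continuity, for all $b\in\mathcal{D}$.

For any $\delta\in\mathcal{D}$, the pgf $h_\delta\circ h_a$ is one of the
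$h_b$. Hence there is a number $\theta$ with
$$ (K\circ h_\delta-\theta K)\circ h_a=0, $$
and (\ref{cancel}) gives $K\circ h_\delta=\theta K$. The coefficient of $t$
shows that $\theta=p_1(\delta)$, which proves (\ref{schroeder}). The three
conclusions follow from that equation.
\begin{enumerate}
\item Its left hand side is non-zero, and so $p_1(\delta)>0$.
\item It gives $h_\delta=K^{-1}(\theta K)$, and so $\theta$ determines
$h_\delta$.
\item The range of $p_1$ is an interval inside $(0,1]$, by continuity. It
contains some $\theta<1$, because $\mathcal{N}\neq\{N_I\}$. Composing the
corresponding pgf repeatedly with itself shows that the range contains every
$\theta^n$. Its end points are therefore $0$ and $\theta_0$.
\hfill$\square$
\end{enumerate}

{\sl Proof of Proposition 1:} Let $g_\theta=K^{-1}(\theta K)$. Its
coefficients are polynomials in $\theta$, and
$g_{\theta_1}\circ g_{\theta_2}=g_{\theta_1\theta_2}$, so one only has to
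check that $g_{\theta_0}$ is a pgf. Letting $\theta$ increase to $\theta_0$
shows that its coefficients are non-negative, with sum $s\le1$. Take any
$\theta\in(0,\theta_0)$, so that $g_\theta$ and $g_{\theta\theta_0}$ are
pgfs. All coefficients being non-negative, one can put $t=1$ in
$g_\theta\circ g_{\theta_0}=g_{\theta\theta_0}$, which gives
$1=g_\theta(s)\le s$.
\hfill$\square$

The limit argument for non-negativity also appears in Theorem 3 of Valero
and Ginebra (2026).

\section{Consequences and examples}

\subsection{Composition rule and form of the probabilities}

Equation (\ref{schroeder}) also yields the following known facts. The first
two are in Theorem 2 and Corollary 2 of Valero and Ginebra (2024), and the
third, with this argument, is in Theorem 2 of Valero and Ginebra (2026).

\begin{corollary}
Under the hypotheses of Theorem 1, let $g_\theta$ be the pgf of the member
$N$ of $\mathcal{N}$ with $\Pr(N=1)=\theta$. Then:
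\begin{enumerate}
\item $g_{\theta_1}\circ g_{\theta_2}=g_{\theta_2}\circ g_{\theta_1}
=g_{\theta_1\theta_2}$,
\item $\Pr(N=2)=K_2\,\theta(1-\theta)$, and
\item $\Pr(N=i)$ is a polynomial in $\theta$ of degree at most $i$.
\end{enumerate}
\end{corollary}
{\sl Proof:} The first assertion follows from $g_\theta=K^{-1}(\theta K)$,
and the second from the coefficient of $t^2$ in (\ref{schroeder}). If
$K^{-1}=\sum_n\beta_nt^n$, then $g_\theta=\sum_n\beta_n\theta^nK(t)^n$, and
only the terms with $n\le i$ contribute to $t^i$.
\hfill$\square$

The formula in Lemma 2 can be used to compute $K$.

\textbf{Example 4.1:} For the geometric model, $c=1/p$ and
$K'/K=c\,h_p'/\dot h_p=1/(t(1-t))$. Hence $K(t)=t/(1-t)$, and
(\ref{schroeder}) says that a geometrically stopped maximum multiplies the
odds $F/(1-F)$ by $p$.

\textbf{Example 4.2:} For the model with $h_p(t)=1-(1-t)^p$ and
$p\in(0,1]$, one finds $K'/K=-1/((1-t)\log(1-t))$. Hence $K(t)=-\log(1-t)$,
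and here the stopped maximum multiplies the cumulative hazard by $p$.

\subsection{What happens with more than one parameter?}

With several parameters, the dimension count of Lemma 1 has to be applied to
longer compositions. That leads to the finite-dimensional result of Valero
and Ginebra (2026), in the following form, which is proved in the Appendix.

\begin{theorem}
Theorem 1 remains true if, in Definition 1, the interval $\mathcal{D}$ is
replaced by a connected, second countable $C^1$ manifold of finite dimension
$m\ge1$, with or without boundary.
\end{theorem}

\section{Final comments}

Each hypothesis of Theorem 1 has a visible role in the proof. Closure under
composition and the smooth dependence on a single parameter make two tangent
vectors parallel. Connectedness allows one to integrate (\ref{ode}) across
the whole model. The positivity of $\Pr(N=1)$, which takes a separate
induction in the original proof, comes out of the same equation as the
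identifiability.

The argument relies on $\Pr(N=0)=0$, which is what allows pgfs to be
composed as formal series. It says nothing about stopping models with mass
at zero, which are of interest for randomly stopped sums.

\section*{Appendix: Proof of Theorem 2 in Section 4}

The statement, and the strategy of playing composition against finite
dimension, are due to Valero and Ginebra (2026). The steps below have not
been compared in detail with the proof of Theorem 4 there, and no priority
is claimed for them.

Unlike Section 3, this proof uses the theorem of Koenigs (1884): if $h$ is a
holomorphic self-map of the unit disc with $h(0)=0$ and
$\theta=h'(0)\in(0,1)$, then its iterates divided by $\theta^n$ converge
locally uniformly to a function $K=t+\cdots$ with $K\circ h=\theta K$.

It is enough to prove (\ref{schroeder}), because the three conclusions
follow from it as before. Let $\ord v$ be the lowest exponent of a non-zero
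formal Laurent series $v$. For a power series $h\ne0$ without constant term,
let $h^*v=(v\circ h)/h'$. The map $h^*$ is linear and injective,
$(f\circ h)^*=h^*f^*$, and
$$ \ord(h^*v)-1=(\ord h)(\ord v-1). \eqno({\rm A}.1) $$

{\sl Step 1: an invariant space.} For a non-empty word $w=(a_1,\ldots,a_n)$
of interior points, let $h_w=h_{a_1}\circ\cdots\circ h_{a_n}$. Let $V_w$ be
the real span of the series $\partial h_w/h_w'$, where $\partial$ runs over
the $mn$ partial derivatives in local coordinates. The proof of Lemma 1
gives $\dim V_w\le m$, because a $C^1$ image of $\mathcal{D}$ in
$\mathbb{R}^{m+1}$ has measure zero. The chain rule gives
$$ V_{wz}=h_z^*V_w+V_z . $$
Choose $w$ so that $W=V_w$ has the largest possible dimension. Then
$V_z\subseteq h_z^*W$ for every word $z$. Applying this to the words $w$ and
$zw$, one has
$$ W\subseteq h_w^*W, \qquad W\subseteq V_{zw}\subseteq h_w^*h_z^*W . $$
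By dimension these inclusions are equalities, and since $h_w^*$ is
injective,
$$ V_z\subseteq h_z^*W=W \qquad\mbox{for every word } z. \eqno({\rm A}.2) $$
Moreover $W\neq\{0\}$. Otherwise the model would have a single pgf $h$, with
$h\circ h=h$, and (\ref{cancel}) would give $h=t$.

{\sl Step 2: $p_1>0$ in the interior.} Suppose that $\ord h_a>1$ at an
interior point $a$. Only finitely many orders occur in $W$, and so (A.1) and
(A.2) force all its non-zero elements to have order one. Hence
$W=\mathbb{R}v$ with $v=t+\cdots$. Define $K=t+\cdots$ by $K'/K=1/v$, as in
Lemma 2. Along any $C^1$ path in the interior, (A.2) says that $\dot h_b$ is
a multiple of $v\circ h_b$, and so $G_b=K\circ h_b$ satisfies (\ref{ode}).
The interior is connected and dense, and so the argument after (\ref{ode})
applies. It gives $p_1(a)>0$, which is a contradiction.

{\sl Step 3: linearization.} Choose an interior point $a$ with
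$\theta=p_1(a)<1$, and let $K$ be the Koenigs function of $h_a$. Its
coefficients are non-negative, and so $K'\ge1$ on $[0,1)$. Also,
$K(1^-)=\theta K(1^-)$ forces $K(1^-)=\infty$. Therefore, for interior $b$,
the function $f_b=K\circ h_b\circ K^{-1}$ is an increasing real analytic
bijection of $[0,\infty)$, with $f_b'(0)=p_1(b)$, and $f_a(x)=\theta x$.

By Step 2, the elements of $W$ are power series without constant term. Let
$v\in W$ have the largest order, $j+1\ge1$. It is unique up to a factor, and
$h_b^*$ preserves orders, so $h_b^*v=c_bv$ for a number $c_b$. Hence
$u=(K^{-1})^*v$ satisfies $f_b^*u=c_bu$. For $b=a$ this reads
$u(\theta x)=c_a\theta u(x)$, which makes $u$ a multiple of $x^{j+1}$. For
general $b$ it then reads
$$ f_b(x)^{j+1}=c_b\,x^{j+1}f_b'(x), $$
first as an identity of series and then, by analyticity, on $[0,\infty)$.

If $j=0$, the coefficient of $x$ gives $c_b=1$, and $f_b$ is linear. If
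$j\ge1$, the function $c_b/f_b(x)^{j}-1/x^{j}$ has zero derivative on
$(0,\infty)$ and tends to $0$ at infinity. Hence it vanishes, and $f_b$ is
again linear. Thus $f_b(x)=p_1(b)x$, which is (\ref{schroeder}) at interior
points. It extends to all of $\mathcal{D}$ by continuity of the
coefficients.
\hfill$\square$

\section*{Bibliography}

\begin{description}

\item[] Fripertinger, H., Reich, L. (2008). The formal translation equation
and formal cocycle equations for iteration groups of type I.
\emph{Aequationes Mathematicae}, 76, 54-91.

\item[] Fripertinger, H., Reich, L. (2021). Families of commuting formal
power series and formal functional equations. \emph{Annales Mathematicae
Silesianae}, 35, 55-76.

\item[] Goryainov, V.V. (2002). Koenigs function and fractional iterates of
probability generating functions. \emph{Sbornik: Mathematics}, 193,
1009-1025.

\item[] Koenigs, G. (1884). Recherches sur les int\'egrales de certaines
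\'equations fonctionnelles. \emph{Annales Scientifiques de l'\'Ecole Normale
Sup\'erieure} (3), 1, Suppl\'ement, 3-41.

\item[] Marshall, A.W., Olkin, I. (1997). A new method for adding a
parameter to a family of distributions with application to the exponential
and Weibull families. \emph{Biometrika}, 84, 641-652.

\item[] Valero, J., Ginebra, J. (2024). On statistical model extensions
based on randomly stopped extremes. arXiv:2412.15997. Published in
\emph{SORT}, 49 (2025), 43-72. Statements and numbering are cited from the
arXiv version.

\item[] Valero, J., Ginebra, J. (2026). Stopping models closed under pgf
composition, and the stability of randomly stopped model extensions.
arXiv:2609.30106.

\end{description}

\end{document}
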